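# Optimal Identity Testing of Markov Chains from Independent Episodes

Claude

*Autonomous unpublished manuscript*

## Abstract

Identity testing is the task of deciding whether data come from a given reference model or from a model at distance at least $\varepsilon$ from it. For a distribution on $C$ points, $\Theta(\sqrt C/\varepsilon^2)$ samples are needed in the worst case. When each sample is an episode of a Markov chain, existing testers achieve a square-root dependence on the horizon only if the chain has no rare states or transitions. For sparse chains with $n$ steps and $n$ states per step, Daskalakis, Dikkala and Gravin left a gap between $\Omega(n)$ and $O(n^{3/2})$ episodes.

We give a polynomial-time tester that uses $O(\sqrt C/\varepsilon^2)$ episodes for every terminating chain with $C$ transitions. This closes the gap at $\Theta(n/\varepsilon^2)$. We further show that $C$ can be replaced by an effective number of transitions. For every finite-horizon reference chain, the resulting bound is optimal in Hellinger distance, up to constant factors in the bound and in $\varepsilon$, and an additive $O(1/\varepsilon^2)$.

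## 1 Introduction

Identity testing is a basic model for validating a probabilistic model against data. A tester knows a distribution $Q$, receives samples from an unknown $P$, and must distinguish $P=Q$ from the case that $P$ is $\varepsilon$-far from $Q$. On a domain of size $C$, the optimal sample size is $\Theta(\sqrt C/\varepsilon^2)$ in both total variation and Hellinger distance [1, 11, 16, 17]. Testing is thus quadratically cheaper than learning.

Sequential data often arrive as independent episodes of a Markov chain. Examples are user sessions, sentences from an $n$-gram model, and rollouts of a fixed policy in a simulator. There are exponentially many possible episodes, but the model has only one parameter per transition. We ask whether the square root of the number of transitions is still the right sample size.

Card shuffling illustrates the problem. In a riffle shuffle, a deck of $n$ cards is cut into two packets, and cards are dropped one at a time from either packet. The state is the pair of packet sizes, and one shuffle is one episode. A tester watches a dealer and must decide whether the shuffles follow the standard Gilbert–Shannon–Reeds model.

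With this application in mind, Daskalakis, Dikkala and Gravin [10] studied *sparse* chains, which have $O(n)$ steps, $n$ states per step, and $O(1)$ transitions per state. At fixed accuracy, they proved that $O(n^{3/2})$ episodes suffice and that $\Omega(n)$ are necessary, and they left the gap open.

A similar gap is present for chains with $H$ steps, $S$ states per step, and $k$ transitions per state. The subadditivity inequality of Daskalakis and Pan [12], combined with the tester of [11], gives $\tilde O(H\sqrt{Sk}/\varepsilon^2)$ episodes, whereas the number of parameters suggests $\sqrt{HSk}/\varepsilon^2$. Canonne et al. [5] obtained the square-root rate for binary Bayesian networks on a known graph, but under a *balancedness* assumption that excludes rare parent configurations and small conditional probabilities.

**Main contribution.** We show that $O(\sqrt C/\varepsilon^2)$ episodes suffice for every terminating chain with $C$ transitions. The bound has no logarithmic factor and no further dependence on the horizon or on the smallest probability. Hence the worst-case sample complexity above is $\Theta(\sqrt{HSk}/\varepsilon^2)$. We also characterize the sample complexity of each individual finite-horizon reference chain. For the riffle shuffle it is $\Theta(n^{3/4})$ at fixed accuracy.

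The main obstacle is that an early deviation changes how often later states are visited. Suppose that a state is visited $r$ times on average under $Q$ and $\tilde r$ times under $P$. A chi-square statistic weights a deviation at this state by $\tilde r^2/r$, while the chain rule for the distance weights it by $\tilde r$. The statistic can therefore miss deviations at *depleted* states, where $\tilde r\ll r$. We cannot find these states directly, since most states may never appear in the sample.

Our key lemma shows that they need not be found. By the Markov property, the mean of the statistic already controls the probability that an episode of $Q$ ever meets a depleted state. The analysis can then cut episodes at those states, and at all other states $\tilde r$ is at least a constant multiple of $r$.

**Related studies.** Testing from a single long trajectory is studied in [8, 10, 14, 18], under different distances and under symmetry, reversibility or ergodicity assumptions. Product distributions, which are chains with one state per step, are treated in [3, 5, 12]. See [6] for a recent account of testing Bayesian networks. Reference-dependent bounds for unstructured distributions appear in [4, 17].

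Our proofs use several known techniques. Yabe et al. [19] discard a table entry when its conditional probability times the probability of reaching it is small, and then control reach probabilities only up to constant factors. We use a truncation of this form; rare transitions are also pruned in [10]. Last-exit decompositions and their second-moment bounds come from potential theory [2, 9]. Inner-product statistics for mean testing appear in [7], and our lower bound uses the paired perturbations of [16].

**Outline.** Section 2 defines the problem. Section 3 describes the tester and states the results, which are proved in Section 4.

## 2 Episodic identity testing problem

Consider a finite set of states with an initial state $s_0$, together with a separate terminal state $\bot$. Each state $s$ has a finite set $E_s$ of outgoing transitions, and a transition $e$ leads to $e^+$, which is a state or $\bot$. Parallel transitions and cycles are allowed.

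A chain $Q$ assigns a probability vector $(q_e)_{e\in E_s}$ to each state. An episode is a sequence $e_1,\dots,e_L$ with $X_0=s_0$, $e_t\in E_{X_{t-1}}$, $X_t=e_t^+$ and $X_L=\bot$. We also write $Q$ for the law of an episode. All chains are assumed to reach $\bot$ almost surely from every state, so $E[L]<\infty$. A time-inhomogeneous chain with a finite horizon is obtained by including time in the state, and its graph is acyclic.

The unknown chain $P$ has probabilities $(p_e)$ on the same graph. Zero probabilities are allowed, so the graph can be chosen without knowing the support of $P$. We use the Hellinger distance
$$d_{\rm H}^2(P,Q)=\tfrac12\sum_x\big(\sqrt{P(x)}-\sqrt{Q(x)}\big)^2=1-\sum_x\sqrt{P(x)Q(x)} .$$
A tester must accept if $P=Q$ and reject if $d_{\rm H}(P,Q)\ge\varepsilon$, each with probability at least $2/3$. Since $d_{\rm TV}\le\sqrt2\,d_{\rm H}$, our upper bounds also hold for total variation distance.

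At each state, fix a transition of largest $Q$-probability and call it the *default*. The other transitions are *free*. The *leak* of a set $F$ of free transitions is the probability that an episode of $Q$ uses a free transition outside $F$. The *effective number of transitions* is
$$N(\delta)=\min\{|F| : F\text{ has leak at most }\delta\}.$$
It is at most $C$, the number of transitions with $q_e>0$.

Finally, let $r_s$ be the expected number of visits to $s$ under $Q$, and put $u_e=r_sq_e$ for $e\in E_s$.

## 3 Proposed Algorithm

### 3.1 Outline of the proposed algorithm

The first phase uses only $Q$ and selects the transitions to be monitored. The second phase converts each episode into a bounded vector $\psi$, which records normalized deviations of transition counts, and a bounded scalar $Y$, which records the cost of truncation. The tester then checks whether the mean of $\psi$ is zero and the mean of $Y$ is small.

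### 3.2 First Phase: Selection of transitions

A threshold on $u_e$ alone would keep too many transitions, because a single rare episode can pass through many of them. We add a second condition, defined by an auxiliary marking process.

Given $\eta>0$, mark each traversal of a free transition $e$ independently with probability $w_e=\min\{1,\eta/u_e\}$, where $w_e=1$ if $u_e=0$. Put $w_e=0$ for default transitions. Let $V(s)$ be the probability that an episode of $Q$ started at $s$ receives a mark. It is the solution of the linear system
$$V(s)=\sum_{e\in E_s}q_e\big(w_e+(1-w_e)V(e^+)\big),\qquad V(\bot)=0 .$$
Define
$$F_\eta=\{e\text{ free}: u_e\ge\eta,\ V(e^+)\le 1/2\}.$$

**Algorithm 1 (Selection).** The input is $Q$ and $\delta>0$.

1. Find the least integer $K\ge1$ such that $V(s_0)\le2\delta$ for $\eta=\delta/K$.
2. Let $G$ consist of $F_\eta$ and the default transitions of all states that have a transition in $F_\eta$.
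3. Let $D$ be the set of free transitions outside $F_\eta$. Return $K,\eta,G,D$.

### 3.3 Second Phase: Scanning of episodes

**Algorithm 2 (Scan).** The input is one episode.

1. Set $\psi=0\in\mathbb R^G$ and $z=0$.
2. Read the transitions in order. On reading $e\in E_s$:
   - add $(\mathbf 1[e=f]-q_f)/\sqrt{u_f}$ to $\psi_f$ for every $f\in G\cap E_s$;
   - add $\sum_{f\in D\cap E_s}q_f$ to $z$;
   - if $e\in D$, or $z>1$, or $\|\psi\|^2>1/\eta$, declare the scan *interrupted* and stop reading.
3. Return $\psi$ and $Y=z+\mathbf 1[\text{interrupted}]$.

### 3.4 Sample complexity bound

**Algorithm 3 (Identity test).**

1. Run Algorithm 1 with $\delta=10^{-6}\varepsilon^2$. Put $m=\lceil c\sqrt K/\varepsilon^2\rceil$ for a sufficiently large absolute constant $c$.
2. Scan $2m$ episodes. Let $\psi_1,\dots,\psi_m,\psi'_1,\dots,\psi'_m$ be the resulting vectors, and let $\bar Y$ be the average of the scalars.
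3. Compute $U_\ell=m^{-2}\sum_{i,j}\langle\psi_i,\psi'_j\rangle^\ell$ for $\ell=1,2$.
4. Reject if $\bar Y>\varepsilon^2/200$, or $U_1>\varepsilon^2/200$, or $U_2>800K$. Otherwise accept.

The number of arithmetic operations is polynomial in the size of the graph and the total length of the episodes. We have not optimized the constants.

**Theorem 1.** *For every chain $Q$ and $\varepsilon\in(0,1]$, Algorithm 3 is a valid tester. The number of episodes it uses is*
$$O\!\left(\frac{\sqrt{1+N(10^{-6}\varepsilon^2)}}{\varepsilon^2}\right)\le O\!\left(\frac{\sqrt C}{\varepsilon^2}\right).$$

The corresponding lower bound holds for each reference chain separately.

**Theorem 2.** *For every chain $Q$ on an acyclic graph and every $\varepsilon\in(0,1]$, any valid tester uses at least $\sqrt{N(2000\varepsilon^2)}/(16000\,\varepsilon^2)$ episodes.*

**Corollary 3.** *Let $2\le k\le S$ and $H\ge1$, and let $\varepsilon$ be below an absolute constant. Consider chains with $H$ steps, $S$ states per step, an arbitrary initial distribution, and at most $k$ transitions of positive probability per state. Their worst-case sample complexity is $\Theta(\sqrt{HSk}/\varepsilon^2)$, in both Hellinger and total variation distance. In particular, it is $\Theta(n/\varepsilon^2)$ for sparse chains.*

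**Corollary 4.** *Fix $\varepsilon\le1/100$. Testing the Gilbert–Shannon–Reeds shuffle of $n$ cards takes $\Theta(n^{3/4})$ shuffles, when the alternatives have an arbitrary cut distribution and drop probabilities that depend arbitrarily on the two packet sizes.*

**Remark 5.** Consider a known directed acyclic graph on $n$ variables over an alphabet of size $a$. Suppose that, in some topological order, every prefix contains at most $b$ variables with a child outside the prefix. Taking the values of these variables as the state turns any Bayesian network on the graph into a chain with at most $na^{b+1}$ transitions. Theorem 1 then gives $O(\sqrt{na^{b+1}}/\varepsilon^2)$ samples without balancedness. The case $b=0$ recovers the bound of [3, 5, 12] for product distributions.

## 4 Proofs

Section 4.1 collects two general lemmas. Sections 4.2 and 4.3 analyze the two phases, and Section 4.4 proves Theorem 1. Section 4.5 proves the lower bounds and the corollaries.

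### 4.1 Technical lemmas

The first lemma is a known type of chain rule [13, 15]. We include a proof that allows a random length.

**Lemma 6.** *Let $P$ and $Q$ be laws of a finite string over a finite alphabet, generated symbol by symbol with a common termination rule and with finite expected length under $P$. Let $p_t,q_t$ be the laws of the $t$-th symbol given the past, and let $h_t=\|\sqrt{p_t}-\sqrt{q_t}\|^2$. Then*
$$d_{\rm H}^2(P,Q)\le\tfrac{13}{2}\,E_P\Big[\sum_th_t\Big].$$

*Proof.* Work under $P$. Let $\xi_t$ be the value of $\sqrt{q_t/p_t}-1$ at the $t$-th symbol. Given the past, $\xi_t$ has mean $-h_t/2$ and second moment at most $h_t$. Put
$$Z=\prod_t(1+\xi_t),\qquad M=\sum_t(\xi_t+h_t/2).$$
Then $E[Z]=1-d_{\rm H}^2(P,Q)$ and $E[M^2]\le E[\sum_th_t]$. We claim that
$$Z\ge1+\sum_t\xi_t-M^2-5\sum_t\xi_t^2 .$$
If all $\xi_t\ge-1/2$, this follows from $\ln(1+\xi)\ge\xi-\xi^2$ and $e^x\ge1+x$. Otherwise $5\sum_t\xi_t^2>5/4$, while $1+\sum_t\xi_t-M^2\le1+M-M^2\le5/4$. The right side is then negative, and $Z\ge0$. Taking expectations proves the lemma. ∎

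The second lemma tests a mean when the covariance under the alternative is unknown.

**Lemma 7.** *Let $\psi$ be a random vector with $\|\psi\|^2\le B$, mean $\mu$, and $\Sigma=E[\psi\psi^\top]$. Let $d,\gamma>0$. Form $U_1,U_2$ from $2m$ independent copies, where $m\ge10^4(\sqrt d/\gamma+B/\sqrt d)$. The event $\{U_1>\gamma/2\text{ or }U_2>100d\}$ has probability*

*(i) at most $0.02$ if $\mu=0$ and $\|\Sigma\|_F^2\le d$;*

*(ii) at least $0.98$ if $\|\mu\|^2\ge\gamma$.*

*Proof.* Put $f=\|\Sigma\|_F$. Then $E[U_1]=\|\mu\|^2$ and $E[U_2]=f^2$. For a symmetric kernel $\kappa$, terms that share no index are independent, so
$$\mathrm{Var}\Big(m^{-2}\sum_{i,j}\kappa(\psi_i,\psi_j')\Big)\le\frac2mE\big[E[\kappa(\psi,\psi')\mid\psi]^2\big]+\frac{E[\kappa(\psi,\psi')^2]}{m^2}.$$
We have $\mu^\top\Sigma\mu\le f\|\mu\|^2$, $0\le\psi^\top\Sigma\psi\le Bf$, $E[\psi^\top\Sigma\psi]=f^2$, and $|\langle\psi,\psi'\rangle|\le B$. Hence
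$$\mathrm{Var}(U_1)\le\frac{2f\|\mu\|^2}{m}+\frac{f^2}{m^2},\qquad \mathrm{Var}(U_2)\le\frac{2Bf^3}{m}+\frac{B^2f^2}{m^2}.$$

(i) Markov's inequality gives $\Pr(U_2>100d)\le0.01$. Chebyshev's inequality gives $\Pr(U_1>\gamma/2)\le4d/(m\gamma)^2\le0.01$.

(ii) If $f^2\ge200d$, Chebyshev's inequality gives
$$\Pr(U_2\le100d)\le\frac{8B}{mf}+\frac{4B^2}{m^2f^2}\le0.02 .$$
If $f^2<200d$, it gives
$$\Pr(U_1\le\gamma/2)\le\frac{8f}{m\gamma}+\frac{4f^2}{m^2\gamma^2}\le0.02 .\qquad∎$$

### 4.2 Accuracy of Algorithm 1

**Proposition 8.** *Algorithm 1 returns $K\le\max\{1,N(\delta)\}$. Moreover, $|G|\le8K$, every $e\in G$ has $u_e\ge\eta$, and an episode of $Q$ uses a transition in $D$ with probability at most $8\delta$.*

We derive this from a lemma that is also used for the lower bound.

**Lemma 9.** *Fix $\eta>0$, and put $v=V(s_0)$ and $a_e=w_e(1-V(e^+))$.*

*(i) For every state $s$, $E_Q[\sum_ta_{e_t}\mid X_0=s]=V(s)\le1$. In particular, $\sum_eu_ea_e=v$. Also, $u_ea_e\le\eta$ for all $e$.*

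*(ii) $|F_\eta|\le2v/\eta$, and the leak of $F_\eta$ is at most $4v$.*

*(iii) $v\le\eta N(\delta)+\delta$ for every $\delta>0$.*

*Proof.* (i) By the Markov property, $a_e$ is the probability that a given traversal of $e$ is marked and no later traversal is marked. An episode with a mark has exactly one last mark, which proves the identity. The final claim follows from $u_ew_e\le\eta$.

(ii) Every $e\in F_\eta$ has $u_ea_e\ge\eta/2$, so (i) bounds $|F_\eta|$.

A free transition outside $F_\eta$ is of one of two kinds. The first kind has $V(e^+)>1/2$. After entering a state with $V>1/2$, an episode receives a mark with conditional probability above $1/2$. So the first kind is used with probability at most $2v$.

The second kind has $V(e^+)\le1/2$ and $u_e<\eta$. Then $w_e=1$ and $u_e\le2u_ea_e$. By (i), this kind is also used with probability at most $2v$.

(iii) Let $F$ attain $N(\delta)$. A marked episode either uses a free transition outside $F$ or has a mark on a transition in $F$. The expected number of marks on $F$ is at most $\eta|F|$. ∎

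*Proof of Proposition 8.* By Lemma 9(iii), the stopping condition holds for $K=\max\{1,N(\delta)\}$. When the algorithm stops, $v\le2\delta$. Lemma 9(ii) then gives $|G|\le2|F_\eta|\le8K$ and a leak of at most $8\delta$. A default transition in $G$ is at least as likely as some transition of $F_\eta$ at the same state, so it also has $u_e\ge\eta$. ∎

### 4.3 Accuracy of Algorithm 2

For the output of Algorithm 2, put $\mu=E_P[\psi]$ and $y=E_P[Y]$.

**Proposition 10.**

*(i) Every episode gives $\|\psi\|^2\le6/\eta$ and $0\le Y\le3$.*

*(ii) We have $E_Q[\psi]=0$, $E_Q[\psi\psi^\top]\preceq I$, $Q(\text{interrupted})\le24\delta$, and $E_Q[Y]\le32\delta$.*

*(iii) For every chain $P$,*
$$d_{\rm H}^2(P,Q)\le38\|\mu\|^2+44y+36\delta .$$

We need two lemmas for (iii). Let $\sigma$ be the number of transitions read by the scan; it is a stopping time with finite mean. Let $\tilde r_s$ be the expected number of transitions out of $s$ that are read under $P$. Summing conditional expectations gives
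$$\mu_e=\frac{\tilde r_s(p_e-q_e)}{\sqrt{u_e}}\qquad(e\in G\cap E_s).\tag{1}$$

The first lemma bounds the effect of the unmonitored transitions.

**Lemma 11.** $\displaystyle\sum_s\tilde r_s\sum_{e\in E_s\setminus G}|p_e-q_e|\le2y$.

*Proof.* The set $E_s\setminus G$ consists of $D\cap E_s$ and possibly the default transition. It contains the default only if all other transitions of $s$ lie in $D$. In that case the default's term equals $|\sum_{e\in D\cap E_s}(p_e-q_e)|$. The left side is therefore at most
$$2\sum_s\tilde r_s\sum_{e\in D\cap E_s}(p_e+q_e).$$
A scan reads at most one transition in $D$, and reading one interrupts it. Thus the $p$-terms sum to at most $P(\text{interrupted})$. The $q$-terms sum to $E_P[z]$. ∎

The second lemma is the central step. Define the set of depleted states by
$$J=\{s:\tilde r_s<r_s/2\}.$$

**Lemma 12.** *An episode of $Q$ visits $J$ with probability at most $8\|\mu\|^2+12y$.*

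*Proof.* Let $W(s)$ be the probability that an episode of $Q$ started at $s$ visits $J$. Thus $W=1$ on $J$ and $W(\bot)=0$. Put
$$\omega=W(s_0),\qquad \bar W(s)=\sum_{e\in E_s}q_eW(e^+),\qquad g(s)=W(s)-\bar W(s).$$
Then $g\ge0$, and $g=0$ outside $J$.

For any function $\phi$ with $\phi(\bot)=0$, telescoping along an episode of $Q$ gives
$$\sum_sr_s\Big(\phi(s)-\sum_{e\in E_s}q_e\phi(e^+)\Big)=\phi(s_0).$$
Taking $\phi=W$ yields $\sum_sr_sg(s)=\omega$. Taking $\phi=W^2$ yields
$$\sum_s\sum_{e\in E_s}u_e\big(W(e^+)-\bar W(s)\big)^2=\sum_sr_s\big(W(s)^2-\bar W(s)^2\big)-\omega^2\le2\sum_sr_sg(s)=2\omega.\tag{2}$$

Now telescope $W$ along the scanned part of an episode of $P$. Since $\sum_{e\in E_s}(p_e-q_e)=0$, we obtain
$$E_P[W(X_\sigma)]-\omega=\Delta-\sum_s\tilde r_sg(s),$$
where
$$\Delta=\sum_s\tilde r_s\sum_{e\in E_s}(p_e-q_e)\big(W(e^+)-\bar W(s)\big).$$
An uninterrupted scan ends at $\bot$, so $E_P[W(X_\sigma)]\le y$. Since $g$ is supported on $J$, we have $\sum_s\tilde r_sg(s)\le\omega/2$. Therefore $-\Delta\ge\omega/2-y$.

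To bound $|\Delta|$ from above, apply (1), (2) and the Cauchy–Schwarz inequality to the terms with $e\in G$. Apply Lemma 11 to the other terms. This gives
$$|\Delta|\le\|\mu\|\sqrt{2\omega}+2y\le\omega/4+2\|\mu\|^2+2y .$$
Combining the two bounds, we get $\omega/4\le2\|\mu\|^2+3y$. ∎

*Proof of Proposition 10.* (i) Since $u_f\ge\eta$ on $G$, each increment of $\psi$ has squared norm at most $2/\eta$. Before the last increment, $\|\psi\|^2\le1/\eta$ and $z\le1$. Hence the final values satisfy $\|\psi\|^2\le(1+\sqrt2)^2/\eta$ and $z\le2$.

(ii) Under $Q$, the running vector is a martingale with bounded increments, stopped at a time of finite mean. Hence $E_Q[\psi]=0$. For $\theta\in\mathbb R^G$, summing conditional variances gives
$$E_Q\langle\theta,\psi\rangle^2\le\sum_sr_s\sum_{e\in G\cap E_s}\frac{q_e\theta_e^2}{u_e}=\|\theta\|^2 .$$
In particular, $Q(\|\psi\|^2>1/\eta)\le|G|\eta\le8\delta$.

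Next, $E_Q[z]$ equals the probability that the scan reads a transition in $D$. This is at most $8\delta$ by Proposition 8, so also $Q(z>1)\le8\delta$. The three causes of interruption have total probability at most $24\delta$, and $E_Q[Y]\le32\delta$.

(iii) Cut each episode at time $\sigma$ or on its first visit to $J$, whichever comes first. Let $P',Q'$ be the laws of the resulting prefix. For $s\notin J$ and $e\in G\cap E_s$, (1) gives
$$\tilde r_s(\sqrt{p_e}-\sqrt{q_e})^2\le\tilde r_s\frac{(p_e-q_e)^2}{q_e}=\frac{r_s}{\tilde r_s}\mu_e^2\le2\mu_e^2 .$$
For $e\notin G$, we use $(\sqrt{p_e}-\sqrt{q_e})^2\le|p_e-q_e|$. Under $P$, the prefix contains no transition out of $J$, and on average at most $\tilde r_s$ transitions out of any other state $s$. Lemmas 6 and 11 therefore give
$$d_{\rm H}^2(P',Q')\le13\big(\|\mu\|^2+y\big).$$

Suppose that a prefix $x$ is not a complete episode. Its completions contribute to $2d_{\rm H}^2(P,Q)$ at most
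$$P'(x)+Q'(x)\le2\big(\sqrt{P'(x)}-\sqrt{Q'(x)}\big)^2+3Q'(x).$$
By (ii) and Lemma 12, such prefixes have total $Q'$-probability at most $24\delta+8\|\mu\|^2+12y$. Hence
$$d_{\rm H}^2(P,Q)\le2d_{\rm H}^2(P',Q')+\tfrac32\big(24\delta+8\|\mu\|^2+12y\big)\le38\|\mu\|^2+44y+36\delta .\qquad∎$$

### 4.4 Proof of Theorem 1

Proposition 8 gives the bound on the number of episodes. We apply Lemma 7 with
$$d=8K,\qquad\gamma=\varepsilon^2/100,\qquad B=6/\eta=6\cdot10^6K/\varepsilon^2 .$$
Both $\sqrt d/\gamma$ and $B/\sqrt d$ are $O(\sqrt K/\varepsilon^2)$, so the condition on $m$ holds when $c$ is large enough.

Suppose that $P=Q$. Proposition 10(ii) gives $\mu=0$ and $\|\Sigma\|_F^2\le|G|\le d$. By Markov's inequality, $\Pr(\bar Y>\varepsilon^2/200)\le6400\delta/\varepsilon^2<0.01$. By Lemma 7(i), the tester rejects with probability at most $0.03$.

Suppose that $d_{\rm H}(P,Q)\ge\varepsilon$. If $y\ge\varepsilon^2/100$, then $\mathrm{Var}(Y)\le3y$ and Chebyshev's inequality give
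$$\Pr(\bar Y\le\varepsilon^2/200)\le\frac{6}{my}\le0.02 .$$
If $y<\varepsilon^2/100$, Proposition 10(iii) gives $38\|\mu\|^2\ge0.55\,\varepsilon^2$. Then $\|\mu\|^2\ge\gamma$, and by Lemma 7(ii) the tester rejects with probability at least $0.98$. ∎

### 4.5 Proof of Theorem 2 and Corollaries 3 and 4

In this subsection the graph is acyclic. Take a collection of disjoint pairs $(e,\bar e)$, where $e$ and $\bar e$ leave the same state and $q_{\bar e}\ge q_e>0$. Give the first member of each pair a weight $a_e\in[0,1]$, and give every other transition weight $0$. For independent uniform signs $\zeta_e$, define a chain $P_\zeta$ by
$$p_e=q_e+\zeta_eq_e\sqrt{a_e},\qquad p_{\bar e}=q_{\bar e}-\zeta_eq_e\sqrt{a_e},$$
leaving unpaired transitions unchanged. The next two lemmas show that these chains are hard to detect and are far from $Q$.

**Lemma 13.** *A test that accepts $Q$ and rejects every $P_\zeta$, each with probability at least $2/3$, needs*
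$$m\ge\frac1{22}\Big(\sum_e(u_ea_e)^2\Big)^{-1/2}$$
*episodes.*

*Proof.* Reveal the $m$ episodes together, one state at a time in topological order. On reaching $s$, we know which episodes visit it, and we reveal the transitions they take. Let $n_s$ be the number of these episodes.

Under $Q^{\otimes m}$, the revealed block has law $q_s^{\otimes n_s}$, where $q_s=(q_e)_{e\in E_s}$. Under the mixture $E_\zeta[P_\zeta^{\otimes m}]$ it has law $E_\zeta[p_s^{\otimes n_s}]$, because the signs at different states are independent. Let $h$ be twice the squared Hellinger distance between these two laws. If $n_s\le1$, then $h=0$.

Suppose that $n_s\ge2$. For each pair put $c_e=q_e^2a_e(1/q_e+1/q_{\bar e})\le2q_ea_e$. Using $2d_{\rm H}^2\le\mathrm{KL}\le\ln(1+\chi^2)$ and summing over the pairs at $s$, we get
$$h\le\ln E_{\zeta,\zeta'}\Big(1+\sum_e\zeta_e\zeta'_ec_e\Big)^{n_s}\le\frac{n_s^2}2\sum_ec_e^2\le4n_s(n_s-1)\sum_{e\in E_s}(q_ea_e)^2 .$$

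Under $Q^{\otimes m}$, $n_s$ is binomial with parameters $m$ and $r_s$, so $E[n_s(n_s-1)]\le m^2r_s^2$. Lemma 6, with the expectation taken under $Q^{\otimes m}$, gives
$$d_{\rm H}^2\big(Q^{\otimes m},E_\zeta[P_\zeta^{\otimes m}]\big)\le26m^2\sum_e(u_ea_e)^2 .$$
The test forces the total variation distance to be at least $1/3$, so the left side is at least $1/18$. ∎

**Lemma 14.** *If $E_Q[\sum_ta_{e_t}\mid X_0=s]\le1$ for every $s$, then for every $\zeta$,*
$$d_{\rm H}^2(P_\zeta,Q)\ge\frac1{216}\sum_eu_ea_e .$$

*Proof.* Let $h_s=\sum_{e\in E_s}(\sqrt{p_e}-\sqrt{q_e})^2$. Since $q_e\le(\sqrt{p_e}+\sqrt{q_e})^2\le6q_e$, we have
$$\frac16\sum_{e\in E_s}q_ea_e\le h_s\le2\sum_{e\in E_s}q_ea_e .$$
Work under $Q$, and put $\Lambda=\sum_th_{X_{t-1}}$. Then $E[\Lambda]\ge\frac16\sum_eu_ea_e$. From any state, the expected remaining part of this sum is at most $2$. The Markov property therefore gives
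$$E[\Lambda^2]\le2E\Big[\sum_th_{X_{t-1}}\sum_{t'\ge t}h_{X_{t'-1}}\Big]\le4E[\Lambda].$$

Put $\rho=d_{\rm H}^2(P_\zeta,Q)$ and $Z_t=\prod_{i\le t}\sqrt{p_{e_i}/q_{e_i}}$. Given the past, $Z_t$ has mean $Z_{t-1}(1-h_{X_{t-1}}/2)$. Hence
$$E\Big[\sum_tZ_{t-1}h_{X_{t-1}}\Big]=2(1-E[Z_L])=2\rho .$$
Moreover, $(1-Z_t)_+$ is a submartingale. Doob's inequality gives $E[\max_t(1-Z_t)_+^2]\le4E[(1-Z_L)^2]\le8\rho$. Consequently,
$$E[\Lambda]\le2\rho+E\big[\Lambda\max_t(1-Z_t)_+\big]\le2\rho+\sqrt{32\rho\,E[\Lambda]}\le18\rho+\tfrac12E[\Lambda].$$
Thus $E[\Lambda]\le36\rho$. ∎

*Proof of Theorem 2.* Put $\delta=2000\varepsilon^2$ and $N=N(\delta)$. We may assume $N\ge1$. Apply Lemma 9 with $\eta=\delta/N$. Either $F_\eta$ has leak greater than $\delta$, or $|F_\eta|\ge N$. In both cases, Lemma 9(ii) gives $v\ge\delta/4$.

At each state, list the transitions of positive probability in nonincreasing order as $f_0,f_1,\dots$, with the default first. The pairs $(f_i,f_{i-1})$ with $i$ odd are disjoint, and so are those with $i$ even. For one of the two parities, the first members carry at least half of $\sum_eu_ea_e=v$.

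Keep the weights of Lemma 9 on these transitions, set the other weights to zero, and scale down so that $\sum_eu_ea_e=\delta/8$. No weight has increased, so Lemma 9(i) shows that the hypothesis of Lemma 14 holds. Thus $d_{\rm H}^2(P_\zeta,Q)\ge\delta/1728\ge\varepsilon^2$ for every $\zeta$.

Finally, $\sum_e(u_ea_e)^2\le\eta\delta/8=\delta^2/(8N)$. Lemma 13 gives $m\ge\sqrt N/(8\delta)$. ∎

*Proof of Corollary 3.* The upper bound is Theorem 1 with $C=O(HSk)$. For the lower bound it suffices to treat total variation distance, and we may round $k$ down to an even number.

Let $Q$ start uniformly on $\mathbb Z_S$ and move from $i$ to a uniform element of $\{i+1,\dots,i+k\}$ at each of the $H$ steps. Each of these transitions has $u_e=1/(Sk)$. Pair all of them, with a common weight $a\le1/H$.

Consider the $H$ indicators that a move takes the member of its pair favored by $\zeta$. They are independent, with mean $1/2$ under $Q$ and $(1+\sqrt a)/2$ under $P_\zeta$. The standard bound for biased coins gives $d_{\rm TV}(P_\zeta,Q)\ge c_0\sqrt{aH}$ for an absolute constant $c_0>0$.

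For $\varepsilon\le c_0$, take $a=\varepsilon^2/(c_0^2H)$. Since $\sum_e(u_ea_e)^2=Ha^2/(2Sk)$, Lemma 13 gives $m=\Omega(\sqrt{HSk}/\varepsilon^2)$. ∎

*Proof of Corollary 4.* In the reference model, the cut is binomial with parameters $n$ and $1/2$. When the packet sizes are $(i,j)$, the left packet drops a card with probability $i/(i+j)$. Equivalently, the $n$ choices of packet are independent fair bits, and $i-j$ is the signed sum of the remaining bits.

By Kolmogorov's inequality, an episode stays in the band $|i-j|\le\sqrt{n/\delta}$ with probability at least $1-\delta$. Keeping the free transitions that enter or leave a state of this band gives $N(\delta)=O(n^{3/2})$ for fixed $\delta$.

Conversely, let $\delta\le1/5$, and consider a level $i+j=\ell$ with $\max\{4,n/2\}\le\ell\le n$. An episode uses exactly one transition out of this level. That transition is free with probability
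$$\frac{E[\min\{i,j\}]}{\ell}\ge\frac12-\frac1{2\sqrt\ell}\ge\frac14,$$
and each individual transition has $u_e=O(n^{-1/2})$. A set with leak at most $\delta$ must therefore contain $\Omega(\sqrt n)$ transitions from each such level. Hence $N(\delta)=\Omega(n^{3/2})$, and Theorems 1 and 2 complete the proof. ∎

## 5 Conclusion

We have shown that identity to a terminating Markov chain with $C$ transitions can be tested from $O(\sqrt C/\varepsilon^2)$ episodes, with no balancedness assumption. This determines the sample complexity of sparse chains. For finite-horizon chains, the effective number of transitions governs the Hellinger sample complexity of each reference.

Two questions remain. Our reference-dependent lower bound assumes an acyclic graph; with cycles, repeated visits within one episode can make particular references easier to test. In total variation distance, we have determined only the worst-case rate, and a reference-dependent characterization extending [17] is open.
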